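# Last-Iterate Rates of Distributed Fixed-Point Algorithms over Static, Balanced and Unbalanced Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agents that seek a common fixed point of private, time-invariant operators by alternating a local step with a consensus step, over a graph that is strongly connected at every iteration. Such schemes are known to converge, and Li and Feng asked whether their last iterate attains the centralized squared residual $O(1/n)$. We show that it does not, and we determine what replaces this rate among bounds independent of the dimension. For averaged operators and undamped, noiseless consensus, the worst case has order $n^{-1/2}$ on static networks, lies between two negative powers of $\log n$ on balanced time-varying networks, and does not decay on unbalanced ones. In the balanced case, with mixing matrices within distance $\kappa$ of exact averaging, the best power of $1/\log n$ valid for all relaxation parameters is exactly $2\log_2(1/\kappa)$. With the diminishing step sizes used for over-the-air consensus, even a static network admits no dimension-free rate. For projections and proximal operators, however, we prove a polynomial mean-square rate over noisy unbalanced networks. Its optimal exponent is $2^{-\Theta(N)}$ for $N$ agents and a fixed lower bound, at most $1/4$, on the link weights.

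## I. Introduction

We consider a network in which each agent holds an operator, and the agents must agree on a point fixed by all of them. Distributed feasibility problems, linear equations and set-theoretic learning have this form. In the standard solver, every agent applies its operator and then mixes the result with those of its neighbors. Since an agent acts on its current estimate, we are interested in the error of the *last* iterate.

Convergence of these solvers is well understood. For projections it goes back to [2], and linear rates over unbalanced graphs are known under a regularity condition on the sets [3]. Agrawal, Cavalcante and Stańczak [1] give a framework that combines quasi-Fejér local steps with noisy over-the-air consensus on time-varying unbalanced graphs, and they leave convergence rates to future work.

Much less is known without regularity. A single averaged operator has squared residual $O(1/n)$ in every Hilbert space [4]. Li and Feng [5] obtain this rate for the distributed iteration along a subsequence, and ask whether it holds for the whole sequence [5, Remark 1]. Recent last-iterate results treat a single operator with noise [6], or stochastic gradient and subgradient methods [7], [8]. The obstacle in a network is that Fejér-type inequalities bound only the *sum* of the errors, and the errors are not monotone.

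This paper makes three contributions. First, Theorem 1 answers the question of [5] and shows that static, balanced and unbalanced networks have three different worst-case behaviors: a power of $n$, a power of $\log n$, and no decay. The logarithmic law is our main result. Second, Proposition 1 shows that the step sizes of [1] admit no dimension-free rate for general averaged operators. Third, Theorem 2 gives a polynomial rate for the noisy scheme of [1] with fixed projections or proximal operators. Its exponent is at least inverse polynomial in the number of agents on balanced networks, but exponentially small in the worst case on unbalanced ones.

*Notation:* $\mathcal H$ is a real Hilbert space, for example $\mathbb R^M$. An $N\times N$ matrix acts blockwise on $\mathcal H^N$, and $\Pi:=\mathbf 1\mathbf 1^T/N$. Matrix norms are spectral norms. For $z\in\mathcal H^N$ and a stochastic vector $\pi$, we write $\|z\|_\pi^2:=\sum_k\pi_k\|z_k\|^2$ and $\operatorname{diam}z:=\max_{k,l}\|z_k-z_l\|$. Standard basis vectors are denoted by $e_j$. Positive constants $c,C$ may change from line to line. They never depend on $n$, on the operators, or on the dimension.

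## II. Distributed algorithms with averaged operators

### A. System description and error measure

Each agent $k\in\{1,\dots,N\}$, $N\ge2$, holds an operator $T_k:\mathcal H\to\mathcal H$. At time $i=0,1,\dots$ it computes

$$
\lambda_{k,i}=T_k(\psi_{k,i}),\qquad
\psi_{k,i+1}=(1-\beta_i)\lambda_{k,i}+\beta_i\Big(\sum_l[A_i]_{kl}\lambda_{l,i}+\xi_{k,i}\Big). \tag{1}
$$

Here $\beta_i=(i+1)^{-\alpha}$ with $0\le\alpha\le1$, the matrix $A_i$ contains the mean link weights, and $\xi_{k,i}$ is the communication error. We call the scheme *undamped* if $\alpha=0$. Let $\mathcal F_i$ be the history before the exchange at time $i$.

**Assumption 1 (Network assumptions).** There are $\epsilon>0$ and $\sigma\ge0$ such that, for all $i$ and $k$:

(i) $A_i$ is deterministic and row-stochastic, and its graph is strongly connected.

(ii) All diagonal entries and all nonzero entries of $A_i$ are at least $\epsilon$.

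(iii) $\mathbb E[\xi_{k,i}\mid\mathcal F_i]=0$ and $\mathbb E[\|\xi_{k,i}\|^2\mid\mathcal F_i]\le\sigma^2$, with $\sigma=0$ if $\alpha\le1/2$.

The network is *static* if $A_i$ is constant, and *balanced* if every $A_i$ is doubly stochastic.

**Assumption 2 (Problem assumptions).** The operators have a common fixed point $\psi^\star$, and $\|\psi_{k,0}-\psi^\star\|\le1$ for all $k$.

We measure the squared residual, the squared disagreement, and their sum:

$$
\rho_n:=\max_k\|T_k(\lambda_{k,n})-\lambda_{k,n}\|^2,\qquad
\Delta_n:=(\operatorname{diam}\lambda_n)^2,\qquad
\mathcal E_n:=\rho_n+\Delta_n .
$$

*Remark 1.* For $\alpha>1/2$, (1) is the scheme of [1] with time-invariant operators and uniformly bounded error variance. The projection onto a bounded set used there can be absorbed into $T_k$. It is inactive in all our examples if that set contains the unit ball. Time invariance is a natural restriction: if constraints may first appear at time $n$, no uniform bound on $\mathcal E_n$ can tend to zero.

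### B. Worst-case rates of the undamped scheme

**Definition 1 (Averaged operator).** For $\mu\in(0,1)$, an operator $T$ is *$\mu$-averaged* if $T=(1-\mu)I+\mu F$ with $F$ nonexpansive.

Below, an *example* is an instance with two agents and linear $\mu$-averaged operators that satisfies Assumptions 1 and 2. Unless stated otherwise, it is finite-dimensional, and it and its dimension may depend on $n$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, that $\alpha=\sigma=0$, and that every $T_k$ is $\mu$-averaged. The following hold for all sufficiently large $n$, with constants depending only on $N,\epsilon,\mu$ and the parameters $\kappa,\delta$ below.*

*(i) (Static networks): If the network is static, then $\mathcal E_n\le Cn^{-1/2}$. There is an example with $A_i\equiv\Pi$ and $\rho_n\ge cn^{-1/2}$.*

*(ii) (Balanced networks): Let $\kappa\in(0,1)$. If the network is balanced and $\|A_i-\Pi\|\le\kappa$ for all $i$, then*

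$$
\mathcal E_n\le C(\log n)^{-2\log_2(1/\kappa)} .
$$

*There is an example in this class, with symmetric $A_i$, such that*

$$
\rho_n\ge c(\log n)^{-2\log_2(1/m)},\qquad m:=\frac{\mu\kappa}{1+(1-\mu)\kappa}.
$$

*(iii) (Unbalanced networks): For every $\delta\in(0,1/2)$, there is an example with all weights in $\{\frac12-\delta,\frac12+\delta\}$, of dimension $O(\log n)$, such that $\rho_n\ge c$. Moreover, for every positive sequence $\eta_n\to0$, a single example on $\ell^2$ with such weights has $\limsup_n\rho_n/\eta_n=\infty$.*

*Proof.* See Appendix A. ∎

*Remark 2.* Every balanced network satisfying Assumption 1 falls under (ii), with $\kappa^2=1-\epsilon^2/N^2$, by Lemma 1 in the Appendix. Since $m\to\kappa$ as $\mu\to1$, the exponent $2\log_2(1/\kappa)$ is the largest one valid for all $\mu$. For a fixed $\mu$, the two exponents in (ii) do not coincide.

*Remark 3.* The undamped scheme is the iteration of [5] with exact operators and constant relaxation, and the question there is whether $\rho_n=O(1/n)$. By (iii), no rate at all holds under the assumptions of [5]. The answer is negative even for a single instance on a static network. Indeed, take the direct sum of the examples in (i) for $n=2^b$, with initial vectors scaled by $1/(2b)$. It has $\rho_n\ge cn^{-1/2}/\log^2n$ at these times.

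## III. Diminishing step sizes and noisy links

Over-the-air consensus uses $\alpha>1/2$ to suppress the channel noise. For general averaged operators, this damping alone excludes a dimension-free rate.

**Proposition 1.** *Let $1/2<\alpha\le1$ and $\mu\in(0,1)$. For every sufficiently large $n$, there is an example with $A_i\equiv\Pi$, $\sigma=0$ and $\Delta_n\ge1$.*

*Proof.* See Appendix C. ∎

We therefore turn to operators that come from convex costs.

**Definition 2 (Proximal instance).** An instance is *proximal* if

$$T_k(x)=\arg\min_y\{f_k(y)+\tfrac12\|y-x\|^2\},$$

where each $f_k:\mathcal H\to[0,\infty]$ is closed and convex, and $f_k(\psi^\star)=0$.

This class includes projections onto closed convex sets with a common point, and their under-relaxations. No interior point or error bound is assumed.

**Theorem 2.** *Let $0\le\alpha<1$.*

*(i) (Polynomial rate): Under Assumptions 1 and 2, every proximal instance satisfies*

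$$
\mathbb E[\mathcal E_n]\le Cn^{-(1-\alpha)\theta},\qquad \theta=c_1\,\underline\pi^2\epsilon^4/N^4,
$$

*for all sufficiently large $n$. Here $\underline\pi=\epsilon^{N-1}$ in general and $\underline\pi=1/N$ for balanced networks. The constant $c_1>0$ is absolute, and $C$ depends only on $N,\epsilon,\alpha,\sigma$.*

*(ii) (Exponentially small exponent): For every sufficiently large $N$, there is $c=c(N,\alpha)>0$ with the following property. For every sufficiently large $n$, some instance satisfying Assumptions 1 and 2 with $\epsilon=1/4$ and $\sigma=0$ has*

$$
\Delta_n\ge c\,n^{-(1-\alpha)2^{-N/31}} .
$$

*Its operators are projections onto linear subspaces of a space of dimension $O(N\log n)$.*

*Proof.* See Appendix B. ∎

*Remark 4.* For fixed $\epsilon\le1/4$, the best dimension-free exponent $\theta$ is therefore $2^{-\Theta(N)}$. On balanced networks it is at least $c_1\epsilon^4N^{-6}$. Imbalance thus changes the power of $n$, and not only the constant in front of it.

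## IV. Conclusion

Distributed fixed-point iterations converge on static, balanced and unbalanced networks alike, but their worst-case last iterates behave very differently. Balance guarantees a logarithmic rate for undamped averaged iterations, and proximal structure guarantees a polynomial rate even with noise and imbalance. We leave open the exact exponent in Theorem 1(ii) for a fixed $\mu$, and the sharp dependence on $\epsilon$ in Theorem 2.

## References

[1] N. Agrawal, R. L. G. Cavalcante, and S. Stańczak, "Distributed fixed-point algorithms for dynamic convex optimization over decentralized and unbalanced wireless networks," arXiv preprint, Jan. 2024.

[2] A. Nedić, A. Ozdaglar, and P. A. Parrilo, "Constrained consensus and optimization in multi-agent networks," *IEEE Trans. Autom. Control*, 2010.

[3] A. Nedić and J. Liu, "On convergence rate of weighted-averaging dynamics for consensus problems," *IEEE Trans. Autom. Control*, 2017.

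[4] R. Cominetti, J. A. Soto, and J. Vaisman, "On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis," *Israel J. Math.*, 2014.

[5] X. Li and G. Feng, "Distributed algorithms for computing a common fixed point of a group of nonexpansive operators," arXiv:1902.02481.

[6] R. Tamizholi, S. Chandak, and R. Singh, "Optimal last-iterate bounds for nonexpansive stochastic approximation," arXiv:2611.13846.

[7] A. Attia, M. Schliserman, U. Sherman, and T. Koren, "Fast last-iterate convergence of SGD in the smooth interpolation regime," arXiv:2507.11274.

[8] H. Wu, C. Yin, Y. Dai, and L. Wang, "Optimal last-iterate rates for the projected decentralized stochastic subgradient method," arXiv:2611.11992.

[9] B. Touri and A. Nedić, "Product of random stochastic matrices," *IEEE Trans. Autom. Control*, 2014.

[10] M. Giaquinta, *Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems*, Princeton Univ. Press, 1983.

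[11] M. J. E. Golay, "Complementary series," *IRE Trans. Inf. Theory*, 1961.

[12] S. Z. Budišin, "Efficient pulse compressor for Golay complementary sequences," *Electron. Lett.*, 1991.

[13] O. Shamir and T. Zhang, "Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes," *Proc. ICML*, 2013.

[14] E. Kopecká and A. Paszkiewicz, "Strange products of projections," *Israel J. Math.*, 2017.

## Appendix

We first record the weighted Lyapunov inequality of [3], [9] in the form that we need.

**Lemma 1.** *Let $A$ satisfy Assumption 1(i)–(ii), let $0<\beta\le1$, and put $D=(1-\beta)I+\beta A$.*

*(a) Let $\mathcal K$ be the set of stochastic vectors with $\sum_{k\in U}\pi_k\ge\epsilon^{N-|U|}$ for all nonempty $U$. Then $\mathcal K$ contains the uniform vector and is invariant under $\pi\mapsto D^T\pi$.*

*(b) If $\pi'$ is stochastic with entries at least $\underline\pi$, and $\pi=D^T\pi'$, then*

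$$
\|Dz\|_{\pi'}^2\le\|z\|_\pi^2-\gamma\beta(\operatorname{diam}z)^2,\qquad\gamma:=\underline\pi\epsilon^2/N .
$$

*Proof.* (a) We have $\epsilon\le1/2$ and $|U|/N\ge2^{|U|-N}$, which gives the first claim. For a proper subset $U$, some $k\notin U$ gives weight at least $\epsilon$ to $U$, and so does every member of $U$. Hence $(A^T\pi)(U)\ge\epsilon\,\pi(U\cup\{k\})$. So $A^T$ preserves $\mathcal K$, and by convexity so does $D^T$.

(b) Start from the identity

$$\Big\|\sum_lD_{kl}z_l\Big\|^2=\sum_lD_{kl}\|z_l\|^2-\tfrac12\sum_{l,l'}D_{kl}D_{kl'}\|z_l-z_{l'}\|^2 .$$

Keep only the pairs containing $k$, for which $D_{kk}D_{kl}\ge\epsilon^2\beta$ on every edge. Sum with weights $\pi'_k$, and apply Cauchy–Schwarz along a simple path joining two agents at maximal distance. ∎

### A. Proof of Theorem 1

#### 1) Upper bounds

The next lemma is a local estimate for time-invariant iterations.

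**Lemma 2.** *Let $G$ be a self-map of a Hilbert space, and let $\mathcal D$ map that space into another Hilbert space. Suppose that*

$$
\|Gx-Gy\|^2+\|\mathcal Dx-\mathcal Dy\|^2\le\|x-y\|^2,\qquad\|Gx-x\|\le c_0\|\mathcal Dx\| . \tag{2}
$$

*Let $y_{i+1}=Gy_i$, $d_i=\mathcal Dy_i$, $r\ge1$ and $E=\sum_{i=0}^r\|d_i\|^2$. Then $\|d_i\|^2\le(2+3c_0)E/\sqrt r$ for $r/2\le i\le r$.*

*Proof.* Put $v_i=\|y_{i+1}-y_i\|^2$ and $s=\lceil r/2\rceil$. By (2), $v_{i+1}+\|d_{i+1}-d_i\|^2\le v_i$ and $v_i\le c_0^2\|d_i\|^2$. Thus $(v_i)$ is nonincreasing, and

$$\sum_{l\ge s}\|d_{l+1}-d_l\|^2\le v_s\le2c_0^2E/r .$$

Some $j\in[s,r]$ has $\|d_j\|^2\le2E/r$. For every $i\in[s,r]$, Cauchy–Schwarz gives

$$
\|d_i\|^2\le\|d_j\|^2+\sum_{l=s}^{r-1}\|d_{l+1}-d_l\|\big(\|d_{l+1}\|+\|d_l\|\big)\le\frac{2E}r+2\sqrt{v_sE}. \qquad∎
$$

Let $T=(T_1,\dots,T_N)$ act blockwise, and put $\nu=(1-\mu)/\mu$. In every norm $\|\cdot\|_\pi$, averagedness gives

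$$
\|Tx-Ty\|^2+\nu\|(x-Tx)-(y-Ty)\|^2\le\|x-y\|^2 . \tag{3}
$$

*Static networks.* Let $\pi$ be the stationary vector of $A$. It lies in $\mathcal K$, being the limit of $(A^T)^i\mathbf 1/N$. Work in $\|\cdot\|_\pi$, and let $z^\perp$ be $z$ minus its $\pi$-mean. Then $\|z^\perp\|\le\operatorname{diam}z$ and $\|Az-z\|\le2\|z^\perp\|$. By (3) and Lemma 1(b), conditions (2) hold for

$$G=AT,\qquad \mathcal Dx=\big(\sqrt\nu\,(x-Tx),\ \sqrt\gamma\,(Tx)^\perp\big).$$

Comparison with $\psi^\star$ gives $\sum_i\|\mathcal D\psi_i\|^2\le1$. Since $\|T_k\lambda_{k,n}-\lambda_{k,n}\|\le\|\lambda_{k,n}-\psi_{k,n}\|$, we also have $\mathcal E_n\le C\|\mathcal D\psi_n\|^2$. Lemma 2 with $r=n$ proves the upper bound in (i).

*Balanced networks.* We compare the iteration with a time-invariant one on shrinking windows, in the manner of Campanato's freezing of coefficients [10]. Work in $\|\cdot\|_\pi$ with $\pi$ uniform, and put

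$$G=\Pi T,\qquad\mathcal Dx=\big(\sqrt\nu\,(x-Tx),\ (I-\Pi)Tx\big).$$

These maps satisfy (2). With $d_i=\mathcal D\psi_i$, the scheme reads

$$\psi_{i+1}=G\psi_i+u_i,\qquad u_i=(A_i-\Pi)(I-\Pi)\lambda_i,\qquad\|u_i\|\le\kappa\|d_i\| .$$

Because $A_i$ is column-stochastic, $\Pi u_i=0$, so $u_i$ is orthogonal to the range of $G$. This is the only use of balance. For every orbit $y_{i+1}=Gy_i$, with $d_i'=\mathcal Dy_i$, it follows that

$$
\|\psi_{i+1}-y_{i+1}\|^2\le\|\psi_i-y_i\|^2-\|d_i-d_i'\|^2+\kappa^2\|d_i\|^2 . \tag{4}
$$

Define $E(r)=\sum_{i=n-r}^n\|d_i\|^2$ for $r\le n$. The constant orbit $\psi^\star$ in (4) gives $E(n)\le1/(1-\kappa^2)$.

Now take the orbit with $y_{n-r}=\psi_{n-r}$. Summing (4) over the window gives

$$\sum_{i=n-r}^n\|d_i-d_i'\|^2\le\kappa^2E(r),\qquad\text{and hence}\qquad\sum_{i=n-r}^n\|d_i'\|^2\le4E(r).$$

Apply Lemma 2 to this orbit, and use the triangle inequality on the last $h+1$ indices. For $1\le h\le r/2$ we obtain

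$$
\sqrt{E(h)}\le\big(\kappa+Ch^{1/2}r^{-1/4}\big)\sqrt{E(r)} . \tag{5}
$$

Let $r_0=1$ and $r_j=16^jr_{j-1}^2$. Then $\log_2r_j\le8\cdot2^j$, so $r_J\le n$ for $J=\lfloor\log_2(\frac18\log_2n)\rfloor$. Iterating (5) yields

$$
\sqrt{E(1)}\le\sqrt{E(n)}\prod_{j=1}^J(\kappa+C2^{-j})\le C\kappa^J .
$$

Since $\mathcal E_n\le CE(1)$, this is the upper bound in (ii).

#### 2) Two agents simulate a circuit

A *circuit* is a finite acyclic arrangement of scalar registers and instantaneous gates

$$H(a,b)=\big((a+b)/\sqrt2,\ (a-b)/\sqrt2\big).$$

Each output feeds at most one input, and unconnected inputs are zero. Let $F$ map the register contents to the values arriving at the register inputs. It is composed of orthogonal maps, insertions of zeros and deletions of coordinates, so $\|F\|\le1$.

Some registers are designated as *ports*. Let $Z$ reverse the signs of the port coordinates, and set

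$$
T_1=(1-\mu)I+\mu F,\qquad T_2=ZT_1Z,\qquad
A_i=\frac12\begin{pmatrix}1+\kappa_i&1-\kappa_i\\1-\kappa_i&1+\kappa_i\end{pmatrix}.
$$

Both operators are $\mu$-averaged and fix $0$, and $\|A_i-\Pi\|=|\kappa_i|$. Start both agents at the same vector, with empty ports. By induction, $\psi_{2,i}=Z\psi_{1,i}$. A register of agent 1 with content $x(i)$ and input $f(i)$ therefore obeys

$$
x(i+1)=\begin{cases}(1-\mu)x(i)+\mu f(i)&\text{(ordinary register)},\\ \kappa_i\,[(1-\mu)x(i)+\mu f(i)]&\text{(port)}.\end{cases} \tag{6}
$$

If $x(0)=0$ and $|\kappa_i|\le1$, then $f\mapsto x$ is a linear map of norm at most one on $\ell^2$, because $|x|$ is dominated by the convolution of $|f|$ with a probability distribution.

Extend signals by zero to negative times, and let $S$ be the unit delay. Call a signal *$h$-flat* if it is constant on each cell of a grid of spacing $h$. Counting the samples near cell boundaries gives, for every integer $a$,

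$$
\|S^af-f\|^2\le4|a|\,\|f\|^2/h\qquad(f\ h\text{-flat}). \tag{7}
$$

We use four components.

*Delay line.* A line of length $d\ge1$ consists of $\lceil\mu d\rceil$ ordinary registers in series. It maps $f$ to $\mathbb E[S^Xf]$, where $X$ is a sum of $\lceil\mu d\rceil$ independent geometric variables of mean $1/\mu$. Thus $\mathbb E|X-d|\le2\sqrt d/\mu$. For $h$-flat $f$, (7) and Jensen's inequality give

$$
\|\mathbb E[S^Xf]-S^df\|\le Cd^{1/4}h^{-1/2}\|f\| . \tag{8}
$$

*Modulator.* Put $\kappa^-=-\kappa$ and $\kappa^+=\kappa/(1+2(1-\mu)\kappa)$. Then $\mu\kappa^\pm/(1-(1-\mu)\kappa^\pm)=\pm m$. Let $f$ and a sign sequence $s$ be $h$-flat on the same grid, and suppose that $\kappa_i=\kappa^{s(i)}$ on the support of $f$. Feed $f$ to a port, and put $g=msf$. By (6), $z=x-g$ satisfies

$$z(i+1)=\kappa_i(1-\mu)z(i)+g(i)-g(i+1).$$

This holds whatever $\kappa_i\in[-1,1]$ is outside the support of $f$. By (7),

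$$
\|x-msf\|\le\|Sg-g\|/\mu\le Ch^{-1/2}\|f\| . \tag{9}
$$

*Source.* A line of length $h$, initially filled with ones, has squared initial norm at most $h$. Its output at time $i\ge0$ is $\mathbb P(X>i)$. This differs from $\mathbf 1_{[0,h)}$ in $\ell^2$ by at most $(\mathbb E|X-h|)^{1/2}\le Ch^{1/4}$.

*Detector.* Let a port be fed by an ordinary register with content $f$, and suppose that $\kappa_{n-1}=0$. Then $\lambda_{1,n}$ has the value $\mu f(n)$ at the port and $f(n+1)$ at the feeding register. The port coordinate of $T_1\lambda_{1,n}-\lambda_{1,n}$ gives

$$
\sqrt{\rho_n}\ge\mu\,|f(n+1)-\mu f(n)| . \tag{10}
$$

#### 3) Lower bound for static networks

Set $\kappa_i\equiv0$ and $h=2\lceil C_1\sqrt n\rceil$. Connect a source of length $h$, a line of length $n+1-h/2$, and a detector. If $X$ and $X'$ are the random delays of the source and the line, the detector receives $f(i)=\mathbb P(X'\le i<X'+X)\le1$.

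For a large constant $C_1$, Markov's inequality shows that both delays are within less than $h/4$ of their nominal values with probability at least $(1+\mu)/2$. Hence $f(n+1)\ge(1+\mu)/2$, and (10) gives $\sqrt{\rho_n}\ge\mu(1-\mu)/2$. Dividing the initial vector by $\sqrt h$ completes the proof of (i).

#### 4) Lower bound for balanced networks

We build a stage that shortens a pulse to roughly the square root of its length while keeping a fraction $m$ of its norm. It uses Golay pairs [11] and their fast correlator [12], which come from pulse compression. Define

$$P_0=Q_0=1,\qquad P_{s+1}=P_s+w^{2^s}Q_s,\qquad Q_{s+1}=P_s-w^{2^s}Q_s .$$

The polynomials $P_s(w)$ and $Q_s(w)$ each have $2^s$ coefficients, all equal to $\pm1$.

*One stage.* Let $L=2^p$ and $w=S^h$, and let the input be $a\mathbf 1_{[t,t+Lh)}$. We describe the stage together with its *ideal* signals, in which lines are exact delays and ports multiply exactly by $\pm m$.

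1. Split the input with a gate $H$ into two copies of height $a/\sqrt2$. Delay the second copy by $Lh$.
2. Pass each copy through its own port. Choose $\kappa_i\in\{\kappa^-,\kappa^+\}$ according to the coefficients of $P_p$ on $[t,t+Lh)$, and of $Q_p$ on $[t+Lh,t+2Lh)$, holding each sign for $h$ steps.
3. Delay the first signal by $Lh$. The pair is now $\frac{ma}{\sqrt2}(P_p(w)\chi,\,Q_p(w)\chi)$, where $\chi=\mathbf 1_{[t+Lh,\,t+Lh+h)}$.
4. For $s=p-1,\dots,0$, apply $H$ and delay the first output by $2^sh$. This turns $(P_{s+1},Q_{s+1})$ into $\sqrt2\,w^{2^s}(P_s,Q_s)$.
5. Apply $H$ once more, and delay its first output by $h$.

The ideal output is $ma\sqrt L\,\mathbf 1_{[t+2Lh,\,t+2Lh+h)}$. Its norm is $m$ times that of the input, and it starts when the modulation ends.

All ideal signals are $h$-flat and have norm at most that of the input. All actual components are linear contractions, so the errors (8) and (9) add. The line lengths in step 4 form a geometric sequence. The total error is therefore at most $C(L/h)^{1/4}$ times the input norm.

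*The cascade.* Let $b$ be a large power of two, and put $h_j=b^{2^j+j+2}$, so that $h_j/h_{j-1}^2=b^{-j}$. Connect stages $j=J,\dots,1$ in series, where stage $j$ has $h=h_{j-1}$ and $L=h_j/h_{j-1}$, and end with a detector. The modulation intervals of the stages are disjoint. Set $\kappa_i=0$ outside them.

For the input $\mathbf 1_{[0,h_J)}$, the ideal output is a pulse of length $h_0$ and height $a_0=m^J\sqrt{h_J/h_0}$. It ends before time $4h_J$. The ideal input of stage $j$ has norm $m^{-j}a_0\sqrt{h_0}$. Hence the actual output $f$ differs from the ideal one in $\ell^2$ by at most

$$
Ca_0\sqrt{h_0}\sum_{j\ge1}(mb^{1/4})^{-j}\le\frac{1-\mu}{32}\,a_0\sqrt{h_0},
$$

once $b=b(\mu,\kappa)$ is large enough. In particular, we take $mb^{1/4}\ge2$. At most $h_0/16$ samples then have an error above $(1-\mu)a_0/8$. So there is a time $i^*\le4h_J$, after the first sample of the pulse, such that $f(i^*)$ and $f(i^*+1)$ are both within $(1-\mu)a_0/8$ of $a_0$.

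Given $n$, let $J$ be maximal with $5h_J\le n$. Feed the cascade from a source of length $h_J$ through a line of length $n-i^*$, and delay the whole schedule $(\kappa_i)$ by $n-i^*$. The source and this line add an error of at most

$$Cn^{1/4}\le Ch_{J+1}^{1/4}=Cb^{-(J+1)/4}\sqrt{h_J}=o(a_0).$$

For large $n$, (10) thus gives $\sqrt{\rho_n}\ge\mu(1-\mu)a_0/2$. After dividing the initial vector by $\sqrt{h_J}$, we obtain $\rho_n\ge cm^{2J}$. Since $2^J\le\log_bn$, this completes the proof of (ii).

#### 5) Lower bound for unbalanced networks

Fix a large integer $n_0$. In this part, constants $C$ do not depend on $n_0$. Put $n_j=2^jn_0$ and $\omega_j=\pi/(2n_j)$. On $\mathbb R^{J+1}$, define $\Omega=\operatorname{diag}(\omega_0,\dots,\omega_J)$ and

$$
B_s=\sum_{1\le j\le J,\ j\equiv s\ (\mathrm{mod}\ 2)}\omega_j\big(e_{j-1}e_j^T-e_je_{j-1}^T\big),\qquad s\in\{0,1\},
$$

$$
H_{1,2}=\frac{B_0+B_1}2\pm\frac{B_1-B_0}{4\delta},\qquad\Gamma=\frac{2\Omega^2}{\mu\delta^2},\qquad T_k=I+H_k-\Gamma .
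$$

We have $\|B_sx\|\le\|\Omega x\|$, and so $\|H_kx\|\le\|\Omega x\|/\delta$. For large $n_0$, also $\|\Gamma\|\le\mu/2$. Since $H_k$ is skew-symmetric,

$$\|(I-T_k)x\|^2\le2\|\Gamma x\|^2+2\|H_kx\|^2\le2\mu\langle(I-T_k)x,x\rangle .$$

Thus $I-(I-T_k)/\mu$ is nonexpansive, and $T_k$ is $\mu$-averaged.

Let both rows of $A_i$ equal $(\frac12+\delta,\frac12-\delta)$, or both equal $(\frac12-\delta,\frac12+\delta)$. The agents then share one state $\psi_i$. It is multiplied by the contraction $I+B_s-\Gamma$, with $s=1$ or $s=0$, respectively.

For $s\equiv j$, this map preserves the plane spanned by $e_{j-1},e_j$, and differs there from a rotation through $\omega_j$ by at most $C\omega_j^2$. Hence $n_j$ steps carry $e_j$ to $e_{j-1}$ with error at most $C\omega_j$. For $s\not\equiv J$, one step moves $e_J$ by at most $C\omega_J^2$.

Let $J$ be maximal with $n_1+\dots+n_J\le n$, and start at $e_J$. First spend the fewer than $2n_J$ surplus steps with $s\not\equiv J$. Then perform the rotations $j=J,\dots,1$. The errors add, so $\|\lambda_{1,n}-e_0\|\le C/n_0$. Moreover, $\|(T_1-I)e_0\|\ge\omega_1$ and $\|T_1-I\|\le C/n_0$. For a sufficiently large fixed $n_0$,

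$$\sqrt{\rho_n}\ge\omega_1-C/n_0^2\ge\omega_1/2 .$$

For the last claim, take the direct sum of these examples for horizons $t_1<t_2<\cdots$, and scale the $b$th initial vector by $2^{-b}$. On $[t_{b-1},t_b)$, with $t_0=0$, use the schedule of example $b$. During the first $t_{b-1}$ steps, any schedule moves the unscaled initial vector of example $b$ by at most $Ct_{b-1}/t_b$. If the horizons grow fast enough, then $\rho_{t_b}\ge c4^{-b}\ge b\,\eta_{t_b}$. This proves (iii). ∎

### B. Proof of Theorem 2

#### 1) Upper bound

We compare the iterates with earlier iterates, an idea from [13]; a refinement of it yields step-dependent exponents in [7]. Here $C$ denotes absolute constants.

Fix $n$, and let $D_i=(1-\beta_i)I+\beta_iA_i$. Define $\pi_i=D_i^T\pi_{i+1}$ backward from the uniform vector $\pi_{n+1}$. By Lemma 1(a), or by balance, all entries are at least $\underline\pi$. Also $|\pi_{k,i+1}-\pi_{k,i}|\le\beta_i$.

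The vector $p_{k,i}=\psi_{k,i}-\lambda_{k,i}$ is a subgradient of $f_k$ at $\lambda_{k,i}$. So, for any $y$ and $y_k$,

$$
\|\lambda_{k,i}-y\|^2\le\|\psi_{k,i}-y\|^2-\|p_{k,i}\|^2-2f_k(\lambda_{k,i})+2f_k(y_k)+2\langle p_{k,i},y-y_k\rangle . \tag{11}
$$

Define

$$
V_i(y)=\mathbb E\sum_k\pi_{k,i}\|\psi_{k,i}-y\|^2,\qquad
g_i=\sigma^2\beta_i^2+\mathbb E\Big[\beta_i\Delta_i+\sum_k\big(\|p_{k,i}\|^2+f_k(\lambda_{k,i})\big)\Big].
$$

For $\mathcal F_i$-measurable $y$ and $y_k$, (11) and Lemma 1(b) give

$$
V_{i+1}(y)+\gamma g_i\le V_i(y)+2\sigma^2\beta_i^2+2\sum_k\pi_{k,i}\,\mathbb E\big[f_k(y_k)+\langle p_{k,i},y-y_k\rangle\big]. \tag{12}
$$

Taking $y=y_k=\psi^\star$ shows that $\sum_{i\le n}g_i\le C_0$, where $C_0=(1+2\sum_i\sigma^2\beta_i^2)/\gamma<\infty$.

Let $h=\lceil1/\beta_n\rceil$ and $B=\lfloor n/(2h)\rfloor$. For $1\le b\le B$, define the block $I_b=(n-bh,\,n-(b-1)h]$. On these blocks, $1\le h\beta_i\le4$. Put $F_b=\sum_{i\in I_b}g_i$ and $S_b=F_1+\dots+F_b$, and choose $j_b\in I_b$ with $g_{j_b}\le F_b/h$. Set $F_0=0$ and $j_0=n$.

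*Local estimates.* We can write $\psi_{k,i+1}=\lambda_{k,i}+\beta_i(q_{k,i}+\xi_{k,i})$ with $\|q_{k,i}\|^2\le\Delta_i$. Let $a_i=\mathbb E\|\lambda_{k,i}-\lambda_{k,j_b}\|^2$. For $i\ge j_b$, (11) with $y=y_k=\lambda_{k,j_b}$ gives

$$a_{i+1}\le(1+\beta_i)a_i+2g_i+2F_b/h .$$

The step sizes between $j_b$ and $j_{b-1}$ sum to at most 8. Hence

$$
a_i\le C(F_b+F_{b-1})\qquad(j_b\le i\le j_{b-1}). \tag{13}
$$

Next, $p_{k,i}=\lambda_{k,i-1}-\lambda_{k,i}+\beta_{i-1}(q_{k,i-1}+\xi_{k,i-1})$. We estimate the weighted sum of each part separately. For the differences of $\lambda$, use summation by parts, (13), and the bound on the increments of $\pi$. For $q$, use Cauchy–Schwarz. For $\xi$, use orthogonality of martingale differences. This gives

$$
\mathbb E\Big\|\sum_{j_b<i\le j_{b-1}}\pi_{k,i}\,p_{k,i}\Big\|^2\le C(F_b+F_{b-1}). \tag{14}
$$

*Comparison with an earlier iterate.* Fix $b\ge2$, and take $y=\lambda_{1,j_b}$ and $y_k=\lambda_{k,j_b}$. The choice of $j_b$ gives $\mathbb E\|y-y_k\|^2\le F_b$ and $V_{j_b+1}(y)\le2F_b$. It also gives

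$$\sigma^2\beta_i^2+\sum_k\mathbb Ef_k(y_k)\le F_b/h\qquad(i\ge j_b).$$

Sum (12) over $j_b<i\le n$, and bound the inner products by (14):

$$
\gamma S_{b-1}\le4bF_b+CN\sqrt{F_b}\sum_{l=1}^b\sqrt{F_l+F_{l-1}}\le4bF_b+CN\sqrt{bF_bS_b}.
$$

Add $\gamma F_b$ to both sides and apply Young's inequality. We obtain $\theta S_b\le bF_b$, with $\theta=c_1\gamma^2/N^2$ for an absolute $c_1\in(0,1)$. Therefore $S_{b-1}\le(1-\theta/b)S_b$, and so $F_1\le2C_0B^{-\theta}$.

Finally, $\mathbb E\rho_n\le g_n\le F_1$, and (13) gives $\mathbb E\Delta_n\le CNF_1$. Since $B$ has order $n^{1-\alpha}$, part (i) follows.

#### 2) Lower bound

Projecting successively onto many nearby lines turns a vector through a right angle with little loss; this device is also used in [14]. We encode exponentially many such lines with few agents, and use imbalance to select among them. Let $q=\lfloor N/30\rfloor$ and $K=2^q$. Unsubscripted constants $C$ are absolute.

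*The network.* There are $4q$ *leaves*, labeled $(s,d,b)\in\{0,1\}\times\{1,\dots,q\}\times\{0,1\}$. The remaining $R=N-4q$ agents are *relays*, labeled $1,\dots,R$. At each time, $q$ *active* leaves are attached to the first $q$ relays, and the other leaves are attached to the last $3q$ relays, one leaf per relay.

A leaf gives weight $1/2$ to itself and $1/2$ to relay 1. Relay $r$ gives weight $1/4$ each to itself, to relay 1, to relay $r+1$, and to its leaf. The weight of a missing neighbor goes to relay 1. Assumption 1 holds with $\epsilon=1/4$.

The stationary vector gives mass $\pi_r=\pi_13^{1-r}$ to relay $r$, and mass $\pi_r/2$ to its leaf. For a leaf $k$, put $w_k=\pi_k/2$, and let $w_*=\pi_13^{-q}/4$. Since $R-4q\ge22q$,

$$
w_k\ge w_*\ \ \text{(active)},\qquad w_k\le w_*K^{-33}\ \ \text{(inactive)}. \tag{15}
$$

*The subspaces.* States are pairs $(x,z)$ of vectors in $\mathbb R^{Jq+1}$. Relays project onto $\{z=0\}$. Given a matrix $0\preceq\Gamma_k\prec I$, leaf $k$ projects onto $\{(x,G_kx)\}$, where $(I+G_k^TG_k)^{-1}=I-\Gamma_k$. The projection of $(x,0)$ onto this subspace has first component $(I-\Gamma_k)x$, and the squared distance is $x^T\Gamma_kx$.

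The first components $x_k$ of $\lambda_{k,i}$ thus evolve by

$$
x_k^+=(1-\beta_i)x_k+\beta_i\sum_l[A_i]_{kl}x_l-\tfrac12\beta_i\Gamma_kx_1, \tag{16}
$$

where $\Gamma_k=0$ for relays. If every $I-\Gamma_k$ has nonnegative entries, so does the linear map (16).

*The lines.* Let $\eta=2\ln K/K$ and $\tau_{d,b}=\zeta_d\exp(\eta b2^{d-1})$, where $\zeta_1=K^{-4}$, $\zeta_q=K^3$, and $\zeta_d=1$ otherwise. In $\mathbb R^{q+1}$, let $g_{d,b}$ be the unit vector along $e_d-\tau_{d,b}e_{d-1}$.

Let $p=\sum_db_d2^{d-1}\in\{0,\dots,K-1\}$. The vectors $g_{d,b_d}$, $1\le d\le q$, are orthogonal to the vector $v$ defined by $v_0=1$ and $v_d=\tau_{d,b_d}v_{d-1}$. Its entries satisfy

$$K^{-4}\le v_d\le K^{-2}\quad(0<d<q),\qquad v_q=e^{\eta p}/K\in[K^{-1},K].$$

Put $u_p=v/\|v\|$, $u_{-1}=e_0$ and $u_K=e_q$. For $0\le p<K$, all entries of $u_p$ are at least $K^{-5}/2$.

Up to an error $C\sqrt qK^{-2}$, the vectors $u_{-1},\dots,u_K$ traverse a quarter circle monotonically, in angular steps of at most $\eta$. Hence

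$$
\sum_{p=0}^K\big(1-\langle u_{p-1},u_p\rangle\big)\le C\eta . \tag{17}
$$

For any $y$, entry $d$ of $y-y_0v$ equals $\sum_{l\le d}(y_l-\tau_{l,b_l}y_{l-1})\,v_d/v_l$. All ratios $v_d/v_l$ and all $\tau_{d,b}$ are at most $K^5$. If $y\perp u_p$, then $\|y\|\le\|y-y_0v\|$, and since $2q\le K$ we obtain

$$
\sum_d\langle g_{d,b_d},y\rangle^2\ge K^{-22}\|y\|^2 . \tag{18}
$$

*The stages.* Stage $j=J,\dots,1$ uses coordinates $(J-j)q,\dots,(J-j+1)q$. Let $g_{d,b}^{(j)}$ be $g_{d,b}$ placed in these coordinates. For a small $a\in(0,1/2]$, chosen below, put $a_j=a2^{-j}$ and

$$\Gamma_{(s,d,b)}=\sum_{j\equiv s\ (\mathrm{mod}\ 2)}a_j\,g_{d,b}^{(j)}g_{d,b}^{(j)T}.$$

Add $a\,e_{Jq}e_{Jq}^T$ to the matrix of one leaf $k^*$ with $s=0$. The summands of each matrix have disjoint supports. So $\Gamma_k\preceq aI$, and $I-\Gamma_k$ has nonnegative entries.

Stage $j$ consists of phases $p=0,\dots,K-1$. In phase $p$, the active leaves are $(j\bmod2,\,d,\,b_d)$, where the $b_d$ are the digits of $p$. The phase is a block of iterations whose step sizes sum to a number in $[t/a_j,\,t/a_j+1]$, where $t=K^{23}/w_*$.

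*One phase.* For nonnegative states, we obtain an entrywise lower bound by restricting (16) to the coordinates of the current stage. This replaces $\Gamma_k$ by its principal submatrix $a_j\hat\Gamma_k$. Here $0\preceq\hat\Gamma_k\preceq2I$, and $\hat\Gamma_k=g_{d,b_d}g_{d,b_d}^T$ for the active leaves.

Start the restricted system with every agent at $u_{p-1}$. All states stay in the unit ball. By Lemma 1(b), the deviation from the $\pi$-mean contracts by a factor $1-c_N\beta_i$ per step. It is forced by $O_N(a_j\beta_i)$, so it remains $O_N(a_j)$. The mean therefore makes Euler steps of size $a_j\beta_i$, each with error $O_N(a_j^2\beta_i)$, for

$$\dot y=-Wy,\qquad W=\sum_kw_k\hat\Gamma_k .$$

Every agent thus ends within $O_N(a)$ of $e^{-tW}u_{p-1}$, uniformly in $j$ and in the step sizes.

Let $W_0$ be the part of $W$ due to active leaves. By (15) and (18),

$$\|e^{-tW_0}-u_pu_p^T\|\le e^{-K},\qquad\|e^{-tW}-e^{-tW_0}\|\le t\|W-W_0\|\le6qK^{-10}.$$

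For large $N$ and sufficiently small $a=a(N)$, the total error is at most $K^{-7}$. Every agent then ends entrywise above $(\langle u_{p-1},u_p\rangle-2K^{-2})u_p$.

Positivity lets us chain these bounds over the phases. By (17), if the first coordinate of a stage is at least $\omega$ for all agents when the stage begins, then its last coordinate is at least $\vartheta\omega$ when the stage ends, where $\vartheta=1-C\eta$.

*Conclusion.* The step sizes of all stages sum to at most $C_N2^J$. Let $J$ be maximal with $C_N2^J\le\sum_{i<n}\beta_i$, and schedule the phases backward from time $n$. Start every agent at $\psi_{k,0}=(e_0,0)$, so that $x_k\ge e_0/2$ initially.

Before the first phase, use any attachment of the leaves. During this period, the minimum of coordinate 0 over the agents is multiplied by at least $1-\beta_ia_J$ per step. It therefore stays above some $c_N>0$.

At time $n$, the last coordinate of $x_1$ is at least $c_N\vartheta^J$. Since $\lambda_{k^*,n}$ lies in the subspace of leaf $k^*$,

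$$
\Delta_n\ge x_1^T\Gamma_{k^*}x_1\ge ac_N^2\vartheta^{2J}\ge c\,n^{-(1-\alpha)\,2\log_2(1/\vartheta)} .
$$

For large $N$, we have $2\log_2(1/\vartheta)\le Cq2^{-q}\le2^{-N/31}$. This proves (ii). ∎

### C. Proof of Proposition 1

With $A_i=\Pi$, the damped consensus step produces (6) with $\kappa_i=1-\beta_i$. Fix $\alpha'\in(1/2,\alpha)$, and put $h=\lceil n^{\alpha'}\rceil$. Take a chain of $n+h+1$ registers. Fill the first $h$ with ones, and designate as ports those with index above $\mu n-h$.

By (6), each unit of initial mass follows a random walk that advances with probability $\mu$ per step. Its weight is multiplied by $1-\beta_i$ whenever it occupies a port.

By Kolmogorov's inequality, with probability $1-o(1)$ the walk stays within $h/2$ of its mean for all $n+1$ applications of $T_1$. Such a walk ends in a fixed set of at most $2h$ ports, and it visits ports only during the last $3h/\mu$ steps. Its weight is then $1-o(1)$, because $hn^{-\alpha}\to0$.

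These ports therefore carry total mass $(1-o(1))h$ in $\lambda_{1,n}$. Since $\lambda_{2,n}=Z\lambda_{1,n}$, Cauchy–Schwarz gives $\Delta_n\ge(2-o(1))h$. Dividing the initial vector by $\sqrt h$ proves the proposition. ∎
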